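# Exact Newton Greedy Pursuit: the Number of Quadratic Models Needed for Sparsity-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton Greedy Pursuit (NTGP) replaces a sparsity-constrained convex program by a sequence of sparsity-constrained quadratic models. Its iterates are known to reach a neighborhood of a sparse target, with radius set by the noise. We ask whether they go on to find the global minimizer, and how many models are needed when they do not. Under Gaussian noise the answer depends on one parameter $W$, which is of order $(k\log(ep/k))^{3/2}/\sqrt n$ when $k$ of $p$ variables are selected from $n$ samples. If $W$ is small, NTGP converges quadratically to the global minimizer with high probability. In general, $e^{O(W)}$ runs of a randomly perturbed NTGP suffice, and every algorithm needs $e^{\Omega(W)}$ evaluations of the cost function and its derivatives. For sparse logistic regression we show that the randomness of the labels alone makes NTGP exact once $n\gg(k\log(ep/k))^3$. No minimum signal strength or relaxation of the sparsity level is required.

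## 1. Introduction

Best subset selection, and many other tasks in high-dimensional learning, take the form

$$\min_{x\in\mathbb R^p} f(x),\quad\text{s.t. }\|x\|_0\le k,\tag{1}$$

with $f$ smooth and convex. The quadratic case is already NP-hard, but it has highly developed exact solvers [3]. Statisticians have long used such solvers to screen subsets in logistic regression, by applying them to a quadratic approximation of the likelihood [12, 13].

The NTGP method of Yuan and Liu [19] iterates this idea. Each iterate minimizes the current second-order Taylor model over the $k$-sparse vectors. Their analysis gives quadratic convergence towards a sparse target $\bar x$, up to an error proportional to the restricted gradient norm at $\bar x$. With noisy data, the remaining ball can meet exponentially many supports. The analysis does not say whether NTGP picks the best of them, or settles on any.

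Later guarantees are mainly of three kinds. Newton hard-thresholding pursuit [20] converges quadratically to a stationary point, and recent subspace cubic Newton methods [18] also target stationary points. Splicing [21] recovers the true support when the smallest true coefficient dominates the noise. Relaxed methods [1] match the best $k$-sparse value with a sparsity larger by the restricted condition number, a factor that is conditionally necessary in polynomial time [14]. None of these identifies the solution of (1) when some coefficients are weak or $k$ exceeds the true sparsity. In these common situations the noise decides which support is optimal, often by a very small margin.

**Our contribution.** We determine how many quadratic models are needed to solve (1) in the presence of noise. In terms of the parameter $W$ defined in (4), we prove the following.

- NTGP converges quadratically to the global minimizer, except with probability $O(W)$ plus an exponentially small term (Theorem 1).
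- For any $W$, a perturbed version of NTGP finds the global minimizer within $e^{O(W)}$ runs (Theorem 2).
- Every algorithm needs $e^{\Omega(W)}$ queries, even with unlimited computation, derivatives of all orders, and a restricted condition number close to one (Theorem 3).
- In logistic regression with a fixed design, NTGP computes the exact best-subset estimator with high probability when $n\gg(k\log(ep/k))^3$ (Theorem 4).

We know of no earlier bounds of this kind. The principle that randomness isolates an optimum is classical in discrete optimization [2], and smoothed complexity has recently been studied for continuous methods [7]. The sources of our other techniques are credited where they are used.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $[x]_i$ for an entry of $x$, and $\Sigma_k$ for the set of $k$-sparse vectors. A subscript $I$ restricts a vector, gradient or Hessian to the index set $I$. Throughout, $s=\min(3k,p)$, and $d$ is any number with $d\ge k\log(ep/k)$. The norm of the $s$ largest entries of $z$ in magnitude is $\|z\|_{(s)}$. Given $\bar x\in\Sigma_k$, let $K_r=\{y\in\Sigma_k:\|y-\bar x\|\le r\}$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

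## 2. Exactness of Newton Greedy Pursuit

We first recall NTGP and fix the noise model. We then give the upper and lower bounds, and finally treat logistic regression.

### 2.1. The NTGP iteration

Let

$$Q_f(y;x)=f(x)+\nabla f(x)^\top(y-x)+\tfrac12(y-x)^\top\nabla^2f(x)(y-x).$$

We study NTGP with exact inner solves and arbitrary tie-breaking:

$$x^{(t+1)}\in\arg\min_{y\in\Sigma_k}Q_f(y;x^{(t)}).\tag{2}$$

The following conditions are those used in [19].

**Definition 1 (Stable Restricted Hessian).** *Let $m_s(x)$ and $M_s(x)$ be the least and greatest values of $a^\top\nabla^2f(x)a$ over unit vectors $a\in\Sigma_s$. The function $f$ has $\rho$-SRH if $0<M_s(x)\le\rho\,m_s(x)$ on $\Sigma_s$.*

**Definition 2 (Restricted Lipschitz Hessian).** *The function $f$ has $\gamma$-RLH if $\|\nabla_I^2f(x)-\nabla_I^2f(y)\|\le\gamma\|x-y\|$ whenever $|I|\le s$ and $x,y$ are supported in $I$.*

In a generalized linear model with canonical link, the responses enter the loss only through a linear term. We begin by taking this term to be Gaussian.

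**Assumption 1.** *We have $f(x)=F(x)-\sigma g^\top x$ with $g\sim N(0,I_p)$. The function $F$ is convex, twice continuously differentiable, and has $\gamma$-RLH. The parameters $m,\gamma,\delta,\sigma$ are positive, and at some $\bar x\in\Sigma_k$,*

$$m_s(\bar x)\ge m,\qquad \|\nabla F(\bar x)\|_{(s)}+10\sigma\sqrt d\le\frac{m\delta}{8},\qquad \gamma\delta\le\frac m{16}.\tag{3}$$

Here $\delta$ plays the role of the error floor in [19], and the last inequality corresponds to the smallness condition in [19, Corollary 1]. Define

$$W=\frac{\gamma\delta^2\sqrt d}{\sigma},\qquad t_0=\Big\lceil\log_2\log_2\frac m{\gamma\delta}\Big\rceil.\tag{4}$$

In the usual statistical scaling, $m$ and $\gamma$ are constants, $\sigma=n^{-1/2}$ and $\delta\asymp\sqrt{d/n}$. Then (3) requires $n\gtrsim d$, and $W\asymp d^{3/2}/\sqrt n$.

### 2.2. Global optimality analysis

**Theorem 1.** *Under Assumption 1, the following holds with probability at least $1-CW-e^{-d}$. Problem (1) has a unique solution $x^*$, and for every $x^{(0)}\in K_{m/(4\gamma)}$,*

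$$\|x^{(t_0+t)}-x^*\|\le4\delta\,2^{-2^t}\qquad\text{for all }t\ge0.$$

Appendix A.1 contains the proof.

**Remark 1.** *The bound has no error floor, and its limit is the global solution at sparsity exactly $k$. Neither SRH nor a condition on the nonzero entries of $\bar x$ is used.*

### 2.3. The perturbed NTGP algorithm

When $W$ is large, the Taylor error can exceed the gaps between competing supports. Algorithm 1 therefore adds a random linear term to each model, in the spirit of perturb-and-MAP sampling [15]. It also uses a proximal term and a shrinking trust region. For a confidence parameter $\eta\in(0,1)$, set

$$\omega=\frac{50\delta\sqrt d}{\sigma},\qquad r_j=2^{1-j}\delta,\qquad \eta_j=\frac{2^{-j/2}\eta}{8},\qquad \nu_j^2=\frac{\eta_j\gamma r_j^3}{\omega}.$$

Let $J$ be the least $j\ge0$ with $\gamma r_j\omega\le\eta/32$.

> **Algorithm 1: Perturbed NTGP (one run).**
>
> **Initialization:** $z_0=x^{(t_0)}$, computed by (2) from some $x^{(0)}\in K_{m/(4\gamma)}$.
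>
> **(S1)** For $0\le j<J$, draw an independent $h_j\sim N(0,I_p)$. Let $z_{j+1}$ minimize
> $$Q_f(y;z_j)+6\gamma r_j\|y-z_j\|^2-\nu_jh_j^\top y$$
> over $y\in\Sigma_k$ with $\|y-z_j\|\le r_j$.
>
> **(S2)** For $j\ge J$, let $z_{j+1}$ minimize $Q_f(y;z_j)$ over $y\in\Sigma_k$ with $\|y-z_j\|\le r_J$.

**Theorem 2.** *Under Assumption 1, $J\le\log_2(1+CW/\eta)$, and the following holds with probability at least $1-\eta-e^{-d}$ over $g$. Problem (1) has a unique solution $x^*$, and with probability at least $e^{-CW/\eta}$ over the vectors $h_j$,*

$$\|z_{J+t}-x^*\|\le4\delta\,2^{-2^t},\qquad f(z_{J+t+1})-f(x^*)\le2\gamma\|z_{J+t}-x^*\|^3\qquad\text{for all }t\ge0.$$

The proof is in Appendix A.2.

**Computational cost.** Fix $\eta$, make $\lceil e^{CW/\eta}\log(1/\eta)\rceil$ independent runs, and keep the point of least cost. With probability at least $1-2\eta-e^{-d}$, this solves (1) to accuracy $\epsilon$ using

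$$t_0+O\big(e^{O(W)}\log\log(16+\gamma\delta^3/\epsilon)\big)$$

quadratic models. We count models rather than arithmetic operations, since each model is NP-hard to minimize in general.

### 2.4. A matching lower bound

A *query* at a point of $\mathbb R^p$ returns the value of $f$ and all its derivatives there.

**Theorem 3.** *For every $\rho>1$ there are $c,C>0$ with the following property. Let $p\ge2k$, $d=k\log(ep/k)\ge C$ and $0<W\le cd$. There are parameters $m,\gamma,\delta,\sigma$ with this value of $W$ and with $m\delta\le C\sigma\sqrt d$, and a random smooth function $F$ independent of $g$, such that:*

*(a) Every realization of $F$ has $\rho$-SRH and satisfies Assumption 1 at $\bar x=0$.*

*(b) Any randomized algorithm that knows $g$ and makes $N$ queries returns an $x\in\Sigma_k$ with*

$$f(x)\le\min_{\Sigma_k}f+c\gamma\delta^3$$

*with probability at most $(N+4)e^{-cW}$.*

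The construction is given in Appendix A.3.

**Remark 2.** *The condition $m\delta\le C\sigma\sqrt d$ places the hard instances in the statistical scaling. Up to the doubly logarithmic terms, the query complexity of (1) in that scaling is therefore*

$$\exp\Big(\Theta\big((k\log(ep/k))^{3/2}/\sqrt n\big)\Big).$$

*Reaching the error floor takes few models as soon as $n\gtrsim d$. Solving (1) with few models takes $n$ of order $d^3$, and for $n\gg d^3$ the unmodified NTGP already succeeds.*

### 2.5. Example: sparse logistic regression

Fix features $u_1,\dots,u_n\in\mathbb R^p$ and a vector $\bar x\in\Sigma_k$. Let the labels $v_i\in\{-1,1\}$ be independent with $\mathbb Ev_i=\tanh(u_i^\top\bar x)$, as in the simulations of [19]. The cost function is

$$f(x)=\frac1n\sum_{i=1}^n\log\big(1+e^{-2v_iu_i^\top x}\big)+\frac\lambda2\|x\|^2.\tag{5}$$

We say that the design is *$(m,L)$-regular of order $q$* if every unit vector $a\in\Sigma_q$ satisfies

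$$\frac1n\sum_i\operatorname{Var}(v_i)(u_i^\top a)^2\ge m,\qquad \frac1n\sum_i|u_i^\top a|^3\le L^3.\tag{6}$$

The noise is now discrete, and it lies in a proper subspace when $p>n$. Theorem 1 thus does not apply, but the same sample size suffices.

**Theorem 4.** *Given $m,L>0$, there is $C=C(m,L)$ with the following property. Suppose that the design is $(m,L)$-regular of an order $q$ with $Cd\le q\le p$. Let $0\le\lambda\le1$ and $\lambda\|\bar x\|\le\sqrt{d/n}$. With probability at least*

$$1-C\,d^{3/2}/\sqrt n-2e^{-d},$$

*the function (5) has a unique minimizer $x^*$ over $\Sigma_k$, and for every $x^{(0)}\in K_{m/(4L^3)}$ and all $t\ge C\log\log n$,*

$$\operatorname{supp}(x^{(t)})=\operatorname{supp}(x^*),\qquad\|x^{(t+1)}-x^*\|\le C\|x^{(t)}-x^*\|^2.$$

The proof, in Appendix A.4, rests on an isolation lemma for binary labels.

**Remark 3.** *The theorem allows any fixed ratio $L^2/m$, arbitrarily weak coefficients, and $k>\|\bar x\|_0$. It even covers $\bar x=0$, where the best subset is determined entirely by noise. Theorem 3 concerns general convex costs, and we do not claim that the exponent three is optimal for the logistic loss itself.*

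## 3. Conclusions

The noise that creates the error floor of NTGP also separates the best support from its competitors. When $W$ is small, this separation exceeds the Taylor error and NTGP solves (1) exactly. Beyond that range the number of models needed is $e^{\Theta(W)}$, which a perturbed NTGP attains. It remains open whether the special form of the logistic loss permits a smaller sample size.

## A. Technical Proofs

We use the following bound throughout. If $\mathbb Ee^{z^\top a}\le e^{\|a\|^2/2}$ for all $a\in\Sigma_s$, then

$$\mathbb E\|z\|_{(s)}\le10\sqrt d,\qquad\mathbb P(\|z\|_{(s)}>10\sqrt d)\le e^{-d}.\tag{7}$$

To see this, take a $1/2$-net of the unit sphere on each support of size $s$. Together these nets have at most $\binom ps5^s\le e^{8d}$ points, and $\|z\|_{(s)}$ is at most twice the largest value of $z^\top a$ over them. The sub-Gaussian maximal inequality and a union bound give (7).

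### A.1. Proof of Theorem 1

The first lemma is deterministic. Parts (a) and (b) are localization statements of the type proved in [19].

**Lemma 1.** *Let $f$ be convex with $\gamma$-RLH. Suppose that $m_s(\bar x)\ge m$, $\|\nabla f(\bar x)\|_{(s)}\le m\delta/8$ and $\gamma\delta\le m/16$.*

*(a) Problem (1) has a solution, and all solutions lie in $K_\delta$.*

*(b) If $x^{(0)}\in K_{m/(4\gamma)}$, then (2) is well defined and $x^{(t)}\in K_\delta$ for $t\ge t_0$.*

*(c) Let $x,y,z\in\Sigma_k$, $a=\|x-z\|$ and $b=\|y-z\|$. If $Q_f(y;x)\le Q_f(z;x)$, then*

$$f(y)-f(z)\le\gamma b(a^2+b^2).$$

*Proof.* Put $E=f-Q_f(\cdot\,;x)$. If $x,y$ are supported in a set $I$ with $|I|\le s$, then RLH gives

$$\|\nabla_IE(y)\|\le\tfrac\gamma2\|y-x\|^2,\qquad|E(y)|\le\tfrac\gamma6\|y-x\|^3.\tag{8}$$

**Part (a):** Let $y\in\Sigma_k\setminus K_\delta$. At the point of the segment $[\bar x,y]$ at distance $\delta$ from $\bar x$, the value of $f$ exceeds $f(\bar x)$ by at least $-m\delta^2/8+m\delta^2/2-\gamma\delta^3/6>0$. Convexity gives $f(y)>f(\bar x)$. The claim follows because $K_\delta$ is compact.

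**Part (b):** Let $x\in\Sigma_k$ with $a=\|x-\bar x\|\le m/(4\gamma)$, and let $y\in\Sigma_k$. On the union of the supports of $\bar x,x,y$, the Hessian at $x$ has eigenvalues at least $3m/4$. By (8),

$$Q_f(y;x)-Q_f(\bar x;x)\ge\frac{3m}8\|y-\bar x\|^2-\Big(\frac{m\delta}8+\frac{\gamma a^2}2\Big)\|y-\bar x\|.$$

So a minimizer $y$ exists, and

$$\|y-\bar x\|\le\frac\delta3+\frac{4\gamma a^2}{3m}\le\max\Big\{\delta,\frac{2\gamma a^2}m\Big\}.$$

Induction yields $\|x^{(t)}-\bar x\|\le\max\{\delta,\frac m{2\gamma}2^{-2^t}\}$.

**Part (c):** By (8),

$$f(y)-f(z)\le E(y)-E(z)\le\frac{\gamma b}2\int_0^1(a+\theta b)^2\,d\theta\le\gamma b(a^2+b^2).\qquad\square$$

By (3) and (7), the hypotheses of Lemma 1 hold with probability at least $1-e^{-d}$.

The next lemma describes the effect of the noise. Its first part is the Alexandrov–Bakelman–Pucci contact argument [5], carried out for Gaussian measure. Recall that $\omega=50\delta\sqrt d/\sigma$, so $\gamma\delta\omega=50W$.

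**Lemma 2.** *Let Assumption 1 hold and let $K=K_{5\delta}$.*

*(a) For $\mu>0$, with probability at least $1-2\mu\omega$ there is $x^*\in K$ such that*

$$f(y)\ge f(x^*)+\tfrac\mu2\|y-x^*\|^2\qquad\text{for all }y\in K.\tag{9}$$

*In particular, the minimizer $x^*$ of $f$ over $K$ is almost surely unique.*

*(b) Let $D(u)=\max_{y\in K}\{f(x^*)-f(y)+u^\top(y-x^*)\}\ge0$. If $h\sim N(0,I_p)$ is independent of $g$, then $\mathbb ED(\nu h)\le\nu^2\omega/2$.*

*Proof.* Translate $K$ and $F$ so that $\bar x$ is the origin. Then $\|y\|\le5\delta$ on $K$, and $\mathbb E\max_{y\in K}g^\top y\le\sigma\omega$ by (7).

**Part (a):** The function

$$\Psi(z)=\max_{y\in K}\{\sigma z^\top y-F(y)+\tfrac\mu2\|y\|^2\}$$

is convex. At almost every $z$ it is differentiable, with maximizer $y(z)=\nabla\Psi(z)/\sigma$. Put $T(z)=z+\mu y(z)/\sigma$. Expanding the square shows that the maximality of $y(z)$ is exactly (9) for $g=T(z)$ and $x^*=y(z)$. Thus $T$ maps into the closed set $\mathcal E$ of vectors $g$ for which (9) holds.

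Since $\nabla\Psi$ is monotone, $\|T(z)-T(z')\|\ge\|z-z'\|$. Hence $T^{-1}$ does not increase Lebesgue measure. With $\varphi$ the standard Gaussian density,

$$\mathbb P(\mathcal E)\ge\int\varphi(T(z))\,dz=\mathbb E\exp\Big(-\frac\mu\sigma g^\top y(g)-\frac{\mu^2\|y(g)\|^2}{2\sigma^2}\Big)\ge e^{-\mu\omega-(\mu\omega)^2},$$

where the last step is Jensen's inequality. The right side is at least $1-2\mu\omega$.

**Part (b):** Let $\phi(z)=\max_{y\in K}\{z^\top y-F(y)\}$. Then $D(u)=\phi(\sigma g+u)-\phi(\sigma g)-u^\top x^*$, and so

$$\mathbb ED(\nu h)=\mathbb E\phi\big(\sqrt{\sigma^2+\nu^2}\,g\big)-\mathbb E\phi(\sigma g)\le\big(\sqrt{\sigma^2+\nu^2}-\sigma\big)\sigma\omega\le\frac{\nu^2\omega}2.\qquad\square$$

*Proof of Theorem 1.* Except with probability $1200W+e^{-d}$, Lemma 1 applies and (9) holds with $\mu=12\gamma\delta$. By Lemma 1(a), $x^*$ is then the unique solution of (1) and lies in $K_\delta$.

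For $t\ge t_0$, the distances $a=\|x^{(t)}-x^*\|$ and $b=\|x^{(t+1)}-x^*\|$ are at most $2\delta$. Lemma 1(c) and (9) give

$$6\delta b\le a^2+b^2\le a^2+2\delta b.$$

Hence $b/(4\delta)\le(a/(4\delta))^2$, and the theorem follows by induction. $\square$

### A.2. Proof of Theorem 2

*Proof.* If $J\ge1$, then $\gamma r_{J-1}\omega>\eta/32$, so $J\le2^J\le6400W/\eta$. This proves the bound on $J$.

We fix $g$ with three properties:

- Lemma 1 applies.
- Inequality (9) holds with $\mu=8\gamma r_J$.
- $\mathbb E_hD(\nu_jh)\le\gamma r_j^3/2$ for every $j$.

By Lemma 2 and Markov's inequality, these fail with probabilities at most $e^{-d}$, $\eta/2$ and $\sum_j\eta_j\le\eta/2$, respectively. For such $g$, the point $x^*\in K_\delta$ is the unique solution of (1), and $\|z_0-x^*\|\le r_0$.

**Step S1.** Condition on the past and suppose that $\|z_j-x^*\|\le r_j$. Then $x^*$ is feasible for the next subproblem, and every feasible point lies in $K_{5\delta}$. Let

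$$A=\{h:D(\nu_jh)\le\gamma r_j^3\},\qquad v=\frac{12\gamma r_j}{\nu_j}(x^*-z_j).$$

Markov's inequality gives $\mathbb P(h_j\in A)\ge1/2$.

Suppose that $h_j=h+v$ with $h\in A$. Up to an additive constant, the objective in S1 is then

$$Q_f(y;z_j)+6\gamma r_j\|y-x^*\|^2-\nu_jh^\top y.$$

Compare its values at $z_{j+1}$ and $x^*$, and apply (8) at both points. This gives

$$6\gamma r_j\|z_{j+1}-x^*\|^2\le\tfrac13\gamma r_j^3+D(\nu_jh)\le\tfrac43\gamma r_j^3.$$

Therefore $\|z_{j+1}-x^*\|\le r_j/2=r_{j+1}$.

For a standard Gaussian $h$ we have $\mathbb P(h_j\in A+v)=\mathbb E[\mathbf 1_A(h)e^{-h^\top v-\|v\|^2/2}]$. The Cauchy–Schwarz inequality thus yields

$$\mathbb P(h_j\in A+v)\ge\mathbb P(h_j\in A)^2e^{-\|v\|^2}\ge\tfrac14e^{-\|v\|^2}.$$

Moreover, $\|v\|^2\le144\gamma r_j\omega/\eta_j\le C2^{-j/2}W/\eta$, which is summable in $j$. Hence $\|z_J-x^*\|\le r_J$ with probability at least $4^{-J}e^{-CW/\eta}$. The factor $4^{-J}$ is absorbed by increasing $C$.

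**Step S2.** Let $j\ge J$, $a=\|z_j-x^*\|\le r_J$ and $b=\|z_{j+1}-x^*\|$. Again $x^*$ is feasible, $b\le2r_J$ and $z_{j+1}\in K_{5\delta}$. Lemma 1(c) and (9) give $4r_Jb\le a^2+2r_Jb$. Thus $b/(2r_J)\le(a/(2r_J))^2$, which proves the distance bound by induction. Since $b\le a$, Lemma 1(c) also gives the bound on the cost. $\square$

### A.3. Proof of Theorem 3

We build a quadratic function whose good sparse points form separated clusters, an overlap gap in the sense of [11]. We show that the noise leaves many clusters nearly tied, a form of the multiple valleys phenomenon [6]. We then lower a few clusters chosen at random.

*Proof.* Take $\alpha>0$ small in terms of $\rho$, then $d$ large and $\tau>0$ small in terms of $\alpha$. Put $\sigma=\alpha^7/\sqrt d$.

Since $p\ge2k$, we have $\binom pk\ge(p/k)^k\ge e^{0.4d}$. For $0<\beta\le1$,

$$\#\{I:|I|\le\beta k\}\le\big(ep/(\beta k)\big)^{\beta k}\le e^{\beta\log(e/\beta)d}.\tag{10}$$

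**Step 1: the quadratic function.** Let $\ell=\lceil\alpha d\rceil$. There is a matrix $A\in\mathbb R^{\ell\times p}$ with

$$\|Av\|\ge\alpha\|v\|\ \text{ if }\|v\|_0\le\alpha^2k,\qquad\|Av\|\le12\sqrt\alpha\,\|v\|\le\|v\|\ \text{ if }v\in\Sigma_s.\tag{11}$$

Indeed, the singular values of an $\ell\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt\ell$, except with probability $2e^{-t^2/2}$ [8]. Take $A$ to be $2\alpha/\sqrt\ell$ times a standard Gaussian matrix, and apply a union bound over supports. For the first inequality use $t=\sqrt\ell/4$ and (10). For the second use $t=3\sqrt d$ and $\binom ps\le e^{3d}$.

For $|S|=k$ let $e_S=\mathbf 1_S/\sqrt k$. The unit ball of $\mathbb R^\ell$ has an $\alpha^4$-net of size at most $(3/\alpha^4)^\ell\le e^{0.1d}$. So there are a vector $w$ with $\|w\|\le1$ and a family $\mathcal S$ of at least $e^{0.3d}$ sets such that $\|Ae_S-w\|\le\alpha^4$ for all $S\in\mathcal S$. Define

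$$F_0(x)=\|x\|^2-\frac2{\sqrt k}\sum_i[x]_i+1+\|Ax-w\|^2,\qquad f_0(x)=F_0(x)-\sigma g^\top x.$$

If $x$ is supported in a set $S$ of size $k$, then $F_0(x)=\|x-e_S\|^2+\|Ax-w\|^2$.

By (10) with $\beta=0.01$, the family $\mathcal S$ contains at least $e^{0.2d}$ sets whose vectors $e_S$ are pairwise $0.1$ apart. Sudakov's inequality [17] states that $\mathbb E\max_ig^\top y_i\ge cr\sqrt{\log R}$ for $R$ points at pairwise distance at least $r$. Hence $\mathbb E\max_{S\in\mathcal S}g^\top e_S\ge2c_0\sqrt d$ for an absolute $c_0>0$. By Gaussian concentration and (7), the event

$$\mathcal G=\Big\{\|g\|_{(s)}\le10\sqrt d,\ \ \max_{S\in\mathcal S}g^\top e_S\ge c_0\sqrt d\Big\}$$

fails with probability at most $e^{-d}+e^{-c_0^2d/2}$.

**Step 2: clusters.** Let $\mathcal L=\{x\in\Sigma_k:F_0(x)\le\alpha^6\}$. Its points have norm within $\alpha^3$ of one.

Suppose that $x,x'\in\mathcal L$ are supported in $k$-sets $S,S'$ and that $\|x-x'\|\le\alpha/2$. Then $\|e_S-e_{S'}\|\le\alpha$, so $|S\triangle S'|\le\alpha^2k$. Both $Ae_S$ and $Ae_{S'}$ are within $2\alpha^3$ of $w$. By (11), $\|e_S-e_{S'}\|\le4\alpha^2$, and so $\|x-x'\|\le5\alpha^2$.

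Thus $\mathcal L$ splits into finitely many compact clusters $\mathcal L_j$, of diameter at most $5\alpha^2$ and at mutual distances greater than $\alpha/2$. Fix a point $y_j$ in each.

On $\mathcal G$,

$$f_0^*:=\min_{\Sigma_k}f_0\le\alpha^8-c_0\alpha^7\le-c_0\alpha^7/2.$$

A minimizer $x$ therefore satisfies $F_0(x)\le\sigma g^\top x\le10\alpha^7(1+\sqrt{F_0(x)})$, which forces $x\in\mathcal L$. Since $F_0(x)\ge0$, it also satisfies $g^\top x\ge c_0\sqrt d/2$. If $x\in\mathcal L_j$, it follows that

$$g^\top y_j\ge(c_0/2-50\alpha^2)\sqrt d\ge c_0\sqrt d/4.\tag{12}$$

**Step 3: many near ties.** Let $V_j(g)=\min_{\mathcal L_j}f_0-\min_{\mathcal L}f_0$. This is a $4\sigma$-Lipschitz function of $g$. Call cluster $j$ *competitive* if $V_j(g)\le\tau/2$. Put

$$\varepsilon=\frac{\tau}{16\sigma},\qquad\kappa=\frac{c_0\varepsilon\sqrt d}{48}.$$

Let $B_j$ be the set of $g\in\mathcal G$ for which $V_j(g)=0$ and at most $e^{2\kappa}$ clusters are competitive. Let $B_j^+$ be its open $\varepsilon$-neighborhood.

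No point lies in more than $e^{2\kappa}$ of the sets $B_j^+$. To see this, let the point be within $\varepsilon$ of some $g_j\in B_j$. Whenever it also lies in $B_i^+$, we have $V_i(g_j)\le8\sigma\varepsilon=\tau/2$, so cluster $i$ is competitive at $g_j$.

Let $\Phi$ be the standard normal distribution function. If $\mathbb P(B_j)>0$, write $\mathbb P(B_j)=\Phi(-t)$. By (12) and $\|y_j\|\le2$, we have $t\ge c_0\sqrt d/8\ge\varepsilon$. The Gaussian isoperimetric inequality [4] gives the first step in

$$\mathbb P(B_j^+)\ge\Phi(\varepsilon-t)\ge e^{\varepsilon t-\varepsilon^2/2}\Phi(-t)\ge e^{3\kappa}\mathbb P(B_j).$$

Summing over $j$ gives $\sum_j\mathbb P(B_j)\le e^{-\kappa}$. So, outside an event of probability $e^{-\kappa}+\mathbb P(\mathcal G^c)$, we have $g\in\mathcal G$ and more than $e^{2\kappa}$ competitive clusters.

**Step 4: lowering some clusters.** Mark each cluster independently with probability $e^{-\kappa}$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Set

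$$F(x)=F_0(x)-\tau\sum_{j\text{ marked}}\psi\big(25\|x-y_j\|^2/\alpha^2\big).$$

The summands are supported in disjoint closed balls that avoid the origin, and each equals one on its cluster. The second and third derivatives of $F-F_0$ have operator norm at most $\gamma:=C_1\tau$, where $C_1$ depends only on $\alpha$.

The restricted eigenvalues of $\nabla^2F$ lie in $[2-\gamma,\,2+288\alpha+\gamma]$, and the lower bound holds in all directions. So $F$ is convex and has $\rho$-SRH and $\gamma$-RLH. Also $\|\nabla F(0)\|_{(s)}\le6$. Hence (3) holds with $m=1$ and $\delta=56$.

We have $W=C_1\tau\delta^2d/\alpha^7$, so every $W\le cd$ arises from an admissible $\tau$. Moreover $\kappa\ge cW$ and $m\delta\le C\sigma\sqrt d$. This proves (a).

For (b), fix $g$ and the coins of the algorithm, and run it on $f_0$. Its $N$ queries and its output do not depend on the marks. Except with probability $(N+1)e^{-\kappa}$, they all miss the marked balls. In that case the run on $f$ is identical, and a feasible output has cost at least $f_0^*$.

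Now suppose that $g\in\mathcal G$ and more than $e^{2\kappa}$ clusters are competitive. One of them is marked, except with probability $\exp(-e^{\kappa})\le e^{-\kappa}$. Then $\min_{\Sigma_k}f\le f_0^*-\tau/2$.

Choose $c$ so that $c\gamma\delta^3<\tau/2$. The success probability is at most $(N+3)e^{-\kappa}+\mathbb P(\mathcal G^c)\le(N+4)e^{-cW}$. $\square$

### A.4. Proof of Theorem 4

In this subsection constants depend only on $m$ and $L$. We may assume that $d^3/n$ is smaller than any given such constant, since otherwise the claim is vacuous.

For $v=\pm1$ we have $\log(1+e^{-2vz})=\log(2\cosh z)-vz$. Thus

$$f(x)=\mathbb Ef(x)-\xi^\top x,\qquad\xi=\frac1n\sum_i(v_i-\mathbb Ev_i)u_i,\qquad\nabla f(\bar x)=\lambda\bar x-\xi.$$

The second and third derivatives of $\log\cosh$ are bounded by one, and the second derivative at $u_i^\top\bar x$ equals $\operatorname{Var}(v_i)$. By (6) and Hölder's inequality, $m_s(\bar x)\ge m$ and $f$ has $\gamma$-RLH with $\gamma=L^3$. Likewise, with $M=L^2+1$,

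$$|a^\top\nabla^2f(x)a'|\le M\|a\|\|a'\|\qquad\text{for all }x\text{ and all }a,a'\in\Sigma_q.\tag{13}$$

Hoeffding's lemma shows that (7) applies to $\sqrt n\,\xi/L$.

Fix a set $I$ of size $q$. Then $\mathbb E\|\xi_I\|^2\ge mq/n$, and $\|\xi_I\|$ is a convex $(L/\sqrt n)$-Lipschitz function of the labels. By Talagrand's inequality [16], it differs from its median by more than $tL/\sqrt n$ with probability at most $4e^{-t^2/16}$. The median is therefore at least $(\sqrt{mq}-8L)/\sqrt n$. As $q\ge Cd$, the event

$$\mathcal G=\Big\{\|\xi\|_{(s)}\le10L\sqrt{d/n},\ \ \|\xi_I\|\ge\tfrac12\sqrt{mq/n}\Big\}$$

has probability at least $1-2e^{-d}$.

Put $\delta=8(10L+1)m^{-1}\sqrt{d/n}$ and $K=K_\delta$. For each label vector fix a minimizer $x^*$ of $f$ over $K$. On $\mathcal G$, Lemma 1 applies and $x^*$ solves (1).

The following lemma replaces Lemma 2(a). Resampling a small fraction of the inputs is a standard device in noise sensitivity [10]. The quantity it produces here is the covariance penalty of [9].

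**Lemma 3.** *There are $c_1,C>0$ with the following property. Let $1/n\le\varepsilon\le c_1/d$ and $r>0$. The probability that $\mathcal G$ holds and some $y\in K$ satisfies*

$$\|y-x^*\|\ge r,\qquad f(y)-f(x^*)\le c_1\sqrt{\varepsilon/n}\,\|y-x^*\|\tag{14}$$

*is at most $Cd\sqrt{\varepsilon/n}\,/r$.*

*Proof.* Independently for each $i$, redraw $v_i$ with probability $\varepsilon$. Denote the resulting objects by $v'$, $\xi'$ and $\tilde f$, and let $D=\tilde f(x^*)-\min_K\tilde f\ge0$. The functions $f$ and $\tilde f$ have the same law, $\mathbb E\xi=0$, and $\mathbb E[\xi'-\xi\mid v]=-\varepsilon\xi$. Therefore

$$\mathbb ED=\mathbb E[\tilde f(x^*)-f(x^*)]=\varepsilon\,\mathbb E\,\xi^\top(x^*-\bar x)\le\varepsilon\delta\,\mathbb E\|\xi\|_{(s)}\le C\varepsilon d/n.\tag{15}$$

Now condition on a label vector $v\in\mathcal G$ for which some $y$ satisfies (14). Put $\Delta=y-x^*$, $X_i=v_i'-\mathbb E[v_i'\mid v]$ and $Z=n^{-1}\sum_iX_iu_i^\top\Delta$. Then

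$$D\ge\tilde f(x^*)-\tilde f(y)=Z-\varepsilon\xi^\top\Delta-\big(f(y)-f(x^*)\big)\ge Z-(10L\sqrt{c_1}+c_1)\sqrt{\varepsilon/n}\,\|\Delta\|.\tag{16}$$

The moments below are conditional on $v$. The $X_i$ are independent and centered, with $|X_i|\le2$ and

$$\varepsilon\operatorname{Var}(v_i)\le\mathbb EX_i^2\le4\varepsilon.$$

Here $\operatorname{Var}(v_i)$ is the unconditional variance, and the lower bound follows by conditioning on whether label $i$ is redrawn. By (6), $V:=\mathbb EZ^2\ge m\varepsilon\|\Delta\|^2/n$.

The third absolute moments of the summands of $Z$ add up to at most $8\varepsilon L^3\|\Delta\|^3/n^2$. This is at most $CV^{3/2}$, because $\varepsilon n\ge1$. Rosenthal's inequality [4] bounds $\mathbb E|Z|^3$ by a constant times the sum of $V^{3/2}$ and these moments. Hence $\mathbb E|Z|^3\le CV^{3/2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\max(Z,0)=\tfrac12\mathbb E|Z|\ge\frac{V^2}{2\,\mathbb E|Z|^3}\ge c_2\sqrt{\varepsilon/n}\,\|\Delta\|,$$

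where $c_2$ does not depend on $c_1$.

Choose $c_1\le1$ with $10L\sqrt{c_1}+c_1\le c_2/2$. Since $D\ge0$, inequality (16) gives $\mathbb E[D\mid v]\ge\frac12c_2r\sqrt{\varepsilon/n}$. Comparison with (15) proves the lemma. $\square$

*Proof of Theorem 4.*

**Step 1: small distances.** Work on $\mathcal G$. By (13) and $q\ge Cd$,

$$\|\nabla_If(x^*)\|\ge\tfrac12\sqrt{mq/n}-\sqrt{d/n}-M\delta\ge\tfrac14\sqrt{mq/n}.$$

So some entry $\theta=[\nabla f(x^*)]_j$ has $|\theta|\ge\frac14\sqrt{m/n}$. Since $x^*$ solves (1), the gradient vanishes on its support. Thus $j$ is outside the support, and optimality forces $\|x^*\|_0=k$.

Set one nonzero entry $[x^*]_i$ to zero and set entry $j$ to $-\theta/M$. By (13), the cost changes by at most $M[x^*]_i^2/2-\theta^2/(2M)$. This cannot be negative, so every nonzero entry of $x^*$ has magnitude at least

$$r_*:=\frac{\sqrt{m/n}}{4M}.$$

Consequently, any $y\in K$ with $\|y-x^*\|<r_*$ has the same support as $x^*$. The restricted Hessian on $[x^*,y]$ has eigenvalues at least $m-\gamma\delta\ge m/2$. For such $y$,

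$$f(y)-f(x^*)\ge\tfrac m4\|y-x^*\|^2.\tag{17}$$

**Step 2: large distances.** For each $r=2^jr_*\le2\delta$ with $j\ge0$, apply Lemma 3 with $\varepsilon$ defined by

$$\sqrt{\varepsilon/n}=\max\big\{1/n,\ 4\gamma\sqrt\delta\,(2r)^{3/2}/c_1\big\}.$$

This choice is admissible, since $1/n\le\varepsilon\le Cd^2/n\le c_1/d$. The exceptional probabilities add up to at most

$$Cd\sum_r\Big(\frac1{nr}+\sqrt{\delta r}\Big)\le Cd\Big(\frac1{nr_*}+\delta\Big)\le\frac{Cd^{3/2}}{\sqrt n}.$$

On the rest of $\mathcal G$ we obtain

$$f(y)-f(x^*)\ge4\gamma\sqrt\delta\,\|y-x^*\|^{5/2}\qquad\text{for all }y\in K.\tag{18}$$

For $\|y-x^*\|\in[r,2r)$ this follows from Lemma 3. For $\|y-x^*\|<r_*$ it follows from (17), because $\gamma\delta/m$ is small. In particular, $x^*$ is the unique solution of (1).

**Step 3: convergence.** For $t\ge t_0$, let $a=\|x^{(t)}-x^*\|$ and $b=\|x^{(t+1)}-x^*\|$. Both are at most $2\delta$. Lemma 1(c) and (18) give

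$$4\sqrt\delta\,b^{3/2}\le a^2+b^2\le a^2+2\sqrt\delta\,b^{3/2}.$$

Hence $b/(4\delta)\le(a/(4\delta))^{4/3}$, and in particular $b\le a$.

Since $t_0\le C\log\log n$ and $\delta/r_*\le C\sqrt d$, the distance to $x^*$ is below $r_*$ for all $t\ge C\log\log n$. From then on the support is that of $x^*$. Lemma 1(c) and (17) then give $b\le8\gamma a^2/m$. $\square$
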